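\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{\widehat f}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{How many samples does a deep network need\\ to learn a small one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax lower bounds suggest that deep ReLU networks learn at the rate $1/\sqrt n$ instead of $1/n$. These bounds let the target change with the sample size $n$, so they do not determine the learning curve of any single problem. We prove that the slowdown occurs for fixed and very small targets, and that depth can cause it. We study least squares over wide $\ell_1$-constrained ReLU networks with Gaussian inputs in dimension $d\ge5$. For every depth $L\ge2$, there is an open set of teachers with $d+2L$ neurons whose learning curve has exact order $n^{-(d+2)/(2d+1)}$, even if an oracle picks the constraint from an arbitrary bounded range. Networks with one hidden layer learn the same teachers at the rate $1/n$, up to logarithms. We also determine the learning curves of linear teachers, up to logarithms. With $k\ge2$ nonzero coefficients, the rate is $n^{-(k+2)/(2k+1)}$ at every depth. With one hidden layer and weight decay, it is $n^{-(4d+8)/(5d+7)}$.
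\end{abstract}

\section{Introduction}

A learning curve records the test error of one method on one problem as the sample grows. For least squares in a linear model, it decays like $1/n$. Deep networks are widely believed to be slower. This paper asks whether that is true for a fixed target that a small network represents exactly, and whether depth is responsible.

For networks with bounded weight norms, error bounds of order roughly $1/\sqrt n$ are well established \citep{NTS,GRS,BK,TXL}. Following \citet{KB}, \citet{GTL} give a minimax lower bound of order $\sqrt{\log(d)/n}$ for $\ell_1$-constrained deep ReLU networks with Gaussian inputs. They also report that learning curves on benchmark data follow $1/\sqrt n$ more closely than $1/n$.

Their theorem and their experiments concern different quantities. In the theorem, the hard target changes with $n$, and the packing needs $d$ to grow roughly like $\sqrt n$. In the experiments, the target and the dimension are fixed. Moreover, linear regression over an $\ell_1$-ball has the same minimax rate \citep{RWY}, so this rate does not single out depth. A minimax bound leaves open that every fixed finite teacher is eventually learned at the rate $1/n$, as happens for the lasso.

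We show that this is false in the model and for the network class of \citet{GTL}.

\paragraph{The contributions are:}
\begin{enumerate}
\item At every depth $L\ge2$, an open set of finite teachers has the learning curve $n^{-(d+2)/(2d+1)}$, with matching bounds up to constants. One hidden layer learns the same teachers at a nearly parametric rate (Theorem~\ref{thm:main}).
\item We find the exponent of the learning curve of linear teachers at every depth (Theorem~\ref{thm:lin}), and under weight decay with one hidden layer (Theorem~\ref{thm:wd}).
\item We compute the smallest norm with which a deep network of any width represents these teachers, and we show that it is stable under $L_2$-approximation (Lemmas~\ref{lem:rigid} and~\ref{lem:linrigid}).
\end{enumerate}

\paragraph{The broader implication is:}
\begin{itemize}
\item To reach the error $\epsilon^2$ on such a teacher, a deep network needs order $\epsilon^{-4+6/(d+2)}$ samples, while a shallow one needs about $\epsilon^{-2}$. The two methods have the same worst-case rate, so a worst-case analysis cannot detect this difference.
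\end{itemize}

The reason is as follows. Hidden units are nonnegative, so a deep network carries a function that changes sign as the difference of two nonnegative channels. Channels with norms $A_+$ and $A_-$ cost $(A_+^{1/L}+A_-^{1/L})^L$. For $L\ge2$, it therefore pays to shrink the smaller channel, even if this adds neurons to the larger one. The cheapest representation then contains an offset that appears in both channels and cancels. The neurons of this offset can be spread over an open set of directions at no cost. Once they are spread, reweighting them fits noise, and the constraint does not register the change.

\paragraph{Other related works:}
For one hidden layer with biases on a ball, the minimax rate over a norm ball is $n^{-(d+3)/(2d+3)}$ up to logarithms \citep{PN,YZ}, in line with the entropy bounds of \citet{SX}. Our exponent is the same with $d-1$ in place of $d$, because networks without biases are homogeneous. \citet{NN} study the entropy of deep norm balls. These are all worst-case results.

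For finite teachers, \citet{AS} show that suitably trained shallow students outperform kernel methods. \citet{WHCP} prove that wide shallow networks with weight decay and a skip connection recover a planted linear model. Theorem~\ref{thm:wd} describes what happens under noise when there is no skip connection.

Comparing training losses at different distances from the target is a standard way to locate a least-squares estimator \citep{Cha}. The closest lower bounds for individual targets that we know are those of \citet{KR}. They concern convex classes and give the order $1/n$ for general Donsker classes. Our deep classes are not convex. In univariate convex regression, least squares does adapt to piecewise linear targets \citep{GS}. That linear functions have many ReLU representations is known \citep{OWSS}, as is the concave cost of parallel deep branches \citep{ZW}. Our entropy bounds use dyadic counting in the manner of \citet{BS}, Maurey's sampling idea \citep{Pis}, and a multiscale expansion similar to that of \citet{SX}.

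\paragraph{Organisation:}
Section~\ref{sec:main} states the problem and the theorems. Section~\ref{sec:tech} collects the technical results. Sections~\ref{sec:proofmain} and~\ref{sec:prooflin} prove the theorems, and Section~\ref{sec:concl} concludes. The Appendix contains standard tools and the proofs of the lemmas.

\section{Problem formulation and main results}\label{sec:main}

Let $d\ge2$ and $\sigma>0$. We observe
\[
y_i=f^*(x_i)+\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,\sigma^2),\qquad i\in\{1,\dots,n\},
\]
where all $x_i$ and $\xi_i$ are independent. The \emph{teacher} $f^*$ does not depend on $n$. The \emph{error} of a function $f$ is $\|f-f^*\|^2$, where $\|\cdot\|$ is the norm of $L_2(\mathcal N(0,I_d))$. We write $|x|$ for the Euclidean norm and $\|W\|_1$ for the sum of the absolute entries of a vector or matrix.

With $\phi(t)=\max\{t,0\}$ acting entrywise, a network with $L$ hidden layers of widths $h_1,\dots,h_L$ is
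\[
f_\Theta(x)=W^L\phi\bigl(\cdots W^1\phi(W^0x)\bigr),\qquad \Theta=(W^L,\dots,W^0).
\]
Writing $W^0_j$ for the rows of $W^0$, we define the class with \emph{budget} $V$ by
\begin{equation}\label{eq:class}
\F_L(V):=\Bigl\{f_\Theta:\ \max_j\|W^0_j\|_1\le1,\ \ \prod_{l=1}^L\|W^l\|_1\le V\Bigr\}.
\end{equation}
By rescaling the layers, this is the class of \citet{GTL} with $\sum_{l\ge1}\|W^l\|_1\le v_{\rm s}$ and $V=(v_{\rm s}/L)^L$.

\begin{assumption}[Wide students]\label{ass:wide}
The widths in \eqref{eq:class} satisfy $h_1\ge2n+2$ and $h_2,\dots,h_L\ge2$. Otherwise they are arbitrary and may depend on $n$.
\end{assumption}

A \emph{fit with budget $V$} is any minimizer $\fh$ of $\sum_i(y_i-f(x_i))^2$ over $\F_L(V)$. Our lower bounds hold simultaneously for all fits with budget at most $\bar V$, where $\bar V$ is an arbitrary fixed number. They therefore cover every data-dependent choice of the budget in this range. In particular, they cover penalized least squares whenever the resulting budget is at most $\bar V$.

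Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d,L,\sigma,f^*$, and $\bar V$, but not on $n$ or the widths.

\begin{theorem}[Depth slows learning on an open set of teachers]\label{thm:main}
Let $d\ge5$ and $L\ge2$. Among the networks with $L$ hidden layers of widths $(d+2,2,\dots,2)$, there is a nonempty open set of parameters with the following property. For each teacher $f^*$ from this set, there are budgets $0<V^\circ\le V^*<\infty$ such that for every $\bar V\ge V^*$, with probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(i)] every fit of depth $L$ with budget $V\le\bar V$ satisfies
\[
\|\fh-f^*\|^2\ge c\,n^{-\frac{d+2}{2d+1}}\,;
\]
\item[(ii)] every fit of depth $L$ with budget $V\in[V^*,\bar V]$ satisfies
\[
\|\fh-f^*\|^2\le C\,n^{-\frac{d+2}{2d+1}}\,;
\]
\item[(iii)] every fit with one hidden layer and budget $V^\circ$ satisfies
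\[
\|\fh-f^*\|^2\le C\,\frac{\log^4n}{n}\,.
\]
\end{enumerate}
\end{theorem}

The teachers are explicit; see \eqref{eq:teacher}. Since the set is open, a teacher with independent Gaussian weights lies in it with positive probability. The exponent equals $\frac12+\frac3{4d+2}$, so it approaches the exponent $\frac12$ proposed by \citet{GTL} as $d$ grows. The proof of (ii) applies to every teacher in $\F_L(V)$. Hence no member of the class is learned more slowly than these small teachers.

The next two theorems concern linear teachers, which ordinary linear regression learns at the rate $1/n$.

\begin{theorem}[Linear teachers at every depth]\label{thm:lin}
Let $L=1$, or let $L\ge2$ and $d\ge5$. Let $f^*(x)=w\cdot x$, where $w$ has $k\ge2$ nonzero entries. Set
\[
V^*:=2^L\|w\|_1,\qquad \epsilon_n^2:=n^{-\frac{k+2}{2k+1}},
\]
and let $\bar V\ge V^*$. With probability tending to one, every fit with budget $V\le\bar V$ has error at least $\epsilon_n^2(\log n)^{-C}$, and every fit with budget $V^*$ has error at most $\epsilon_n^2(\log n)^{C}$. If $k=d$, the logarithmic factors can be replaced by constants.
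\end{theorem}

For weight decay, we take $L=1$ and the constraint $\|W^0\|_{\rm F}^2+\|W^1\|_{\rm F}^2\le2V$. By rescaling each neuron, this is the class \eqref{eq:class} with $|W^0_j|\le1$ in place of $\|W^0_j\|_1\le1$.

\begin{theorem}[Linear teachers under weight decay]\label{thm:wd}
Consider one hidden layer with weight decay, and let $f^*(x)=w\cdot x$ with $w\neq0$. Set
\[
V^*:=2|w|,\qquad \epsilon_n^2:=n^{-\frac{4d+8}{5d+7}},
\]
and let $\bar V\ge V^*$. With probability tending to one, every fit with budget $V\le\bar V$ has error at least $\epsilon_n^2(\log n)^{-C}$, and every fit with budget $V^*$ has error at most $\epsilon_n^2(\log n)^{C}$.
\end{theorem}

\section{Technical results}\label{sec:tech}

All lemmas in this section are proved in Appendix~\ref{app:proofs}. We assume throughout that $n$ is large, that $f^*\in\F_L(\bar V)$, and that $d\ge5$ if $L\ge2$. We put $q=2$ for weight decay, which always comes with $L=1$, and $q=1$ otherwise. We use the abbreviations
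\[
\theta:=\frac{2d-2}{2d+1},\qquad p:=\frac{2d-2}{d+2}=\frac{\theta}{1-\theta/2},\qquad \rho:=\frac{\log^2n}{n}.
\]
The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, normalized by $1/n$. Subscripts $\pm$ on vectors, matrices, and function values denote positive and negative parts. ``Homogeneous'' means positively homogeneous of degree one.

\paragraph{Neurons as measures.}
Let $\Sb:=\{u\in\R^d:\|u\|_\infty=1\}$. For a finite signed measure $\nu$ on $\Sb$, put
\[
f_\nu(x):=\int\phi(u\cdot x)\,d\nu(u),\qquad \cost(\nu):=\int\|u\|_q\,d|\nu|(u)\ \ge\ |\nu|(\Sb).
\]
A neuron $u\in\R^d$ corresponds to the point mass $[u]$ of size $\|u\|_\infty$ at $u/\|u\|_\infty$, with $[0]=0$.

Every $f\in\F_L(V)$ has a \emph{normal form} $f=Vf_\Theta$, in which $\|W^0_j\|_q\le1$ and $\|W^l\|_1\le1$ for $l\ge1$, and the $\ell_1$-norms $\alpha^l_1\ge\alpha^l_2\ge\dots$ of the rows of $W^l$ are decreasing. Row $i$ of $W^1$ then computes $f_{\nu_i}$, where $\nu_i:=\sum_jW^1_{ij}[W^0_j]$ and $\cost(\nu_i)\le\alpha^1_i$.

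\paragraph{Effective width.}
Halving all sides of the facets of $\Sb$ a total of $j\ge0$ times gives the \emph{cells} of generation $j$. Their diameter has order $r_j:=2^{-j}$. We assign boundaries so that the generations are nested partitions of $\Sb$ that are invariant under $u\mapsto-u$.

\begin{definition}[Effective width]
For a positive measure $\mu$ and a cell $Q$ of generation $j$, let $\omega(Q):=\sqrt n\,r_j^{3/2}\mu(Q)$. The cell is \emph{heavy} if $\omega(Q)\ge1$. The \emph{effective width} $N(\mu)$ is one plus the number of heavy cells in all generations.
\end{definition}

A heavy cell carries enough mass to be detected at its own resolution from $n$ samples. If $\mu(\Sb)\le C$, only the first $C\log n$ generations contain heavy cells.

\begin{lemma}[Counting heavy cells]\label{lem:count}
Let $\mu$ be a finite positive measure on $\Sb$.
\begin{enumerate}
\item[(i)] For $K\ge1$, we have $\sum_Q\min\{1,K\omega(Q)\}\le CK^\theta N(\mu)$. In particular, $N(K\mu)\le CK^\theta N(\mu)$.
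\item[(ii)] Let $\mu(\Sb)\le1$ and $k\ge1$. If $\Sigma\subset\Sb$ can be covered by $Cr^{1-k}$ balls of radius $r$ for all $r\le1$, then
\[
N(\mu)\le Cn^{\frac{k-1}{2k+1}}\log n+C\sqrt n\int\dist(u,\Sigma)^{3/2}\,d\mu(u).
\]
\end{enumerate}
\end{lemma}

\paragraph{Entropy.}
Appendix~\ref{app:entropy} defines an event $\mathcal D$ that depends only on the inputs and has probability at least $1-C/n$.

\begin{definition}[Simple classes]
An \emph{$\eta$-net} of a class $\Hc$ is a nonrandom set of homogeneous functions that, for all inputs in $\mathcal D$, approximates each element of $\Hc$ within $\eta$ in $\|\cdot\|$ and $\|\cdot\|_n$ simultaneously. Let $H(\Hc,\eta)$ be the logarithm of the smallest size of such a net. The class is \emph{$m$-simple} if
\[
H(\Hc,\eta)\le m\bigl(\sqrt{m/n}\,/\eta\bigr)^p\qquad\text{for all }\eta\in\bigl[\rho,\sqrt{m/n}\,\bigr].
\]
\end{definition}

An $m$-simple class with $m\ge1$ is $m'$-simple for all $m'\ge m$. For $\Delta\in(0,1]$ and $M\in[1,n]$, let $\Hc(\Delta,M)$ consist of the networks with a normal form $Vf_\Theta$, $V\le\bar V$, such that
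\begin{equation}\label{eq:HDM}
\sum_{i\ge3}\alpha^l_i\le\Delta\quad\text{for all }l\ge1,\qquad N(|\nu_i|)\le M\quad\text{for }i\in\{1,2\}.
\end{equation}
For $L=1$, this only says that $N(|\nu_1|)\le M$.

\begin{lemma}[Entropy]\label{lem:entropy}
The class $\F_L(\bar V)$ is $Cn^{\theta/2}$-simple. If $M\ge(\Delta\sqrt n)^\theta$, then $\Hc(\Delta,M)$ is $CM\log n$-simple.
\end{lemma}

\paragraph{Gains.}
The \emph{gain} of $f$ is the amount by which its mean training loss lies below that of the teacher:
\[
G(f):=2\langle\xi,f-f^*\rangle_n-\|f-f^*\|_n^2,\qquad \Gamma(V):=\max_{f\in\F_L(V)}G(f).
\]
A fit with budget $V$ has gain $\Gamma(V)$, and $\Gamma$ is nondecreasing.

\begin{lemma}[Accurate networks gain little]\label{lem:upper}
Let $\Hc\subset\F_L(\bar V)$ be $m$-simple with $\log^2n\le m\le n^{2/3}$. Let $\kappa\le1$ be at least a fixed negative power of $\log n$. With probability at least $1-C/n$, all $f\in\Hc$ satisfy:
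\begin{enumerate}
\item[(i)] if $G(f)\ge0$, then $\|f-f^*\|^2\le Cm/n$;
\item[(ii)] if $\|f-f^*\|\le\kappa\sqrt{m/n}$, then $G(f)\le C\kappa^{1-p/2}m/n+C\rho$.
\end{enumerate}
The constants do not depend on $m$ or $\kappa$.
\end{lemma}

A \emph{two-channel pair} $(\nu,\mu)$ consists of a signed measure $\nu$ with $f_\nu\ge0$ and a positive measure $\mu$. It \emph{represents} $f_\nu-f_\mu$, and its \emph{budget} is $(\cost(\nu)^{1/L}+\cost(\mu)^{1/L})^L$.

\begin{lemma}[Spread neurons fit noise]\label{lem:lower}
Let a nonrandom two-channel pair $(\nu,\mu)$ with budget at most $V\le\bar V$ represent $f_0$. Then $\Gamma(V)\ge G(f_0)$. If $\mu$ has $m\ge\log^2n$ heavy cells in one generation, then with probability at least $1-C/n$,
\[
\Gamma(V)\ge c\,\frac mn-C\|f_0-f^*\|^2.
\]
\end{lemma}

\paragraph{Smallest budgets.}
We call vectors $(u_1,\dots,u_d,a,b)$ in $\R^d$ \emph{admissible} if
\begin{itemize}
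\item $u_1,\dots,u_d$ are linearly independent and have positive entries;
\item $b-a$ has positive entries, $a\cdot\one>0$, and $b$ has a negative entry.
\end{itemize}
These conditions are open. The second holds, for example, for $a=(-2,3,0,\dots,0)$ and $b=a+\one$. It implies that $a$ and $b$ each have entries of both signs and that they are not parallel. For $\beta>0$, define
\begin{equation}\label{eq:teacher}
f^*(x):=\sum_{j=1}^d\phi(u_j\cdot x)+\beta\phi(-a\cdot x)-\beta\phi(-b\cdot x).
\end{equation}
Thus $f^*=f_{\nu^*}$ with $\nu^*:=\sum_j[u_j]+\beta[-a]-\beta[-b]$. Put
\begin{equation}\label{eq:budgets}
V^\circ:=\cost(\nu^*),\qquad A_-:=\beta\|b-a\|_1,\qquad A_+:=V^\circ+A_-,\qquad V^*:=\bigl(A_+^{1/L}+A_-^{1/L}\bigr)^L.
\end{equation}

\begin{lemma}[Smallest budget of the teachers \eqref{eq:teacher}]\label{lem:rigid}
Let $L\ge2$. Every admissible tuple has a neighborhood and a number $\beta_0>0$ with the following property. For each tuple in the neighborhood and each $\beta\in(0,\beta_0]$, there is a constant $C_\beta$ such that, for all widths,
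\[
f\in\F_L(V)\quad\Longrightarrow\quad V\ge V^*-C_\beta\|f-f^*\|.
\]
\end{lemma}

For a linear teacher $w\cdot x$, let $s:=\sign(w)\in\{-1,0,1\}^d$ if $q=1$ and $s:=w/|w|$ if $q=2$. Define $\gap(u):=\|u\|_q-|s\cdot u|\ge0$.

\begin{lemma}[Nearly cheapest networks for a linear teacher]\label{lem:linrigid}
Let $f^*(x)=w\cdot x$ with $w\ne0$, and let $V^*=2^L\|w\|_q$. Every $f\in\F_L(V)$ satisfies $V\ge V^*-C\|f-f^*\|$. If $V\le V^*+\Delta$ and $\|f-f^*\|\le\Delta$, then its normal form satisfies
\[
\sum_{i\ge3}\alpha^l_i\le C\Delta\quad\text{for all }l\ge1,\qquad \int\gap\,d|\nu_i|\le C\Delta\quad\text{for }i\in\{1,2\}.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We first give a criterion for a teacher to be learned at the worst-case rate. We call a positive measure \emph{spread} if it dominates a positive multiple of the surface measure on a nonempty open subset of $\Sb$.

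\begin{proposition}\label{prop:crit}
Suppose that $f^*$ is represented by a two-channel pair $(\nu,\mu)$ with budget at most $V^*\le\bar V$, and that $\mu$ is spread. Suppose also that $V\ge V^*-C_0\|f-f^*\|$ whenever $f\in\F_L(V)$. Then statements (i) and (ii) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:entropy}, $\F_L(\bar V)$ is $m$-simple with $m=Cn^{\theta/2}$. Put $\epsilon^2:=m/n=Cn^{-(d+2)/(2d+1)}$. For $V\ge V^*$, Lemma~\ref{lem:lower} gives $\Gamma(V)\ge G(f^*)=0$. Lemma~\ref{lem:upper}(i) now proves (ii).

For (i), fix a small constant $\kappa>0$, and let $V':=V^*-C_0\kappa\epsilon$. Multiply $\nu$ and $\mu$ by $V'/V^*\ge1/2$. The new pair has budget at most $V'$ and represents a function within $C\kappa\epsilon$ of $f^*$. Since $\mu$ is spread, each sufficiently late generation $j$ has at least $cr_j^{1-d}$ cells with $\omega(Q)\ge c\sqrt n\,r_j^{d+1/2}$. We take $r_j$ comparable to a large constant times $n^{-1/(2d+1)}$ and obtain $cn^{\theta/2}$ heavy cells in one generation. Lemma~\ref{lem:lower} yields
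\[
\Gamma(V')\ge(c-C\kappa^2)\epsilon^2,
\]
with constants that do not depend on $\kappa$.

Suppose that a fit $\fh$ with budget $V\le\bar V$ has $\|\fh-f^*\|\le\kappa\epsilon$. Then $V\ge V'$ by assumption, and Lemma~\ref{lem:upper}(ii) gives
\[
(c-C\kappa^2)\epsilon^2\le\Gamma(V')\le G(\fh)\le C\kappa^{1-p/2}\epsilon^2+C\rho.
\]
As $p<2$ and $\rho=o(\epsilon^2)$, this is impossible for small $\kappa$ and large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the open set.}
Fix an admissible tuple and $\beta\le\beta_0$ as in Lemma~\ref{lem:rigid}. Let $W^0$ have the rows $u_1,\dots,u_d,-a,-b$. Let $W^1$ have two rows with positive entries whose difference is $(1,\dots,1,\beta,-\beta)$. Let $W^2,\dots,W^{L-1}$ be invertible $2\times2$ matrices with positive entries, and choose $W^L$ such that $W^L\cdots W^2=(1,-1)$.

For these and all nearby parameters, the activations above the first hidden layer act as the identity. After absorbing positive factors into the neurons, each nearby network thus has the form \eqref{eq:teacher} with a nearby tuple and the same $\beta$. Hence Lemma~\ref{lem:rigid} applies on an open set of parameters. We fix a teacher from this set and define $V^\circ$ and $V^*$ by \eqref{eq:budgets}.

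\emph{Step 2: deep fits.}
Since $a-b$ has negative entries, there is a spread measure $\pi$ on the negative orthant with $\int u\,d\pi=a-b$. Indeed, take a small multiple of the surface measure on an open patch in that orthant, and add one neuron to correct the mean. The $\ell_1$-norm is linear on the orthant, so $\cost(\pi)=\|b-a\|_1$. Sublinearity of $\phi$ gives
\[
\phi(-b\cdot x)\le\phi(-a\cdot x)+\phi\bigl((a-b)\cdot x\bigr)\le\phi(-a\cdot x)+f_\pi(x).
\]
Therefore $f^*+\beta f_\pi\ge0$. So $(\nu^*+\beta\pi,\ \beta\pi)$ is a two-channel pair with budget at most $V^*$ that represents $f^*$. The same computation with $[a-b]$ in place of $\pi$ shows that $f^*\in\F_L(V^*)$. Proposition~\ref{prop:crit} and Lemma~\ref{lem:rigid} prove (i) and (ii).

\emph{Step 3: shallow fits.}
Let $t_1,\dots,t_{d+2}\in\Sb$ be the atoms of $\nu^*$ and $\varsigma_j$ their signs. The atoms are pairwise nonparallel. Let $\Sigma:=\{\pm t_j\}$. For $0\le i\le\lceil\log_2n\rceil$, choose smooth even cutoffs $\psi_{j,i}$ with values in $[0,1]$ that are constant on rays, equal one at $\pm t_j$, and vanish on $\Sb$ beyond distance $c2^{-i}$ from $\pm t_j$. We choose them with derivatives of order $\ell$ bounded by $C_\ell2^{i\ell}$, and with disjoint supports for different $j$. With weights $\lambda_i\propto2^{-3i/2}$ that sum to one, define
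\[
\chi(u):=\sum_j\varsigma_j\,|\sign(t_j)\cdot u|\sum_i\lambda_i\psi_{j,i}(u).
\]
Then $\int\chi\,d\nu^*=V^\circ$, and $\|\chi\|_H\le C\log n$ by Lemma~\ref{lem:cosine}. If $u\in\Sb$ has $\dist(u,\Sigma)\ge1/n$, there is an index $i$ with $2^{-i}\ge c\dist(u,\Sigma)$ for which all $\psi_{j,i}(u)$ vanish. Hence
\[
|\chi(u)|\le\|u\|_1-c\dist(u,\Sigma)^{3/2}+C/n\qquad\text{on }\Sb.
\]

Let $f=V^\circ f_{\nu_1}\in\F_1(V^\circ)$ satisfy $\|f-f^*\|\le K/\sqrt n$ with $1\le K\le C\sqrt n$. Lemma~\ref{lem:cosine} gives $\int\chi\,d\nu_1\ge1-CK\log(n)/\sqrt n$. Since $\cost(\nu_1)\le1$, it follows that
\[
\int\dist(u,\Sigma)^{3/2}\,d|\nu_1|\le CK\log(n)/\sqrt n.
\]
Lemma~\ref{lem:count}(ii) with $k=1$ gives $N(|\nu_1|)\le CK\log n$. By Lemma~\ref{lem:entropy}, the class of these $f$ is $CK\log^2n$-simple.

Apply Lemma~\ref{lem:upper}(i) to the $O(\log n)$ classes with $K\in\{1,2,4,\dots\}$. A fit with budget $V^\circ$ has nonnegative gain. If $K$ is minimal with $\|\fh-f^*\|\le K/\sqrt n$, then either $K=1$ or $K^2/4\le CK\log^2n$. Thus $K\le C\log^2n$, which proves (iii).
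\end{proof}

\section{Proofs of Theorems~\ref{thm:lin} and~\ref{thm:wd}}\label{sec:prooflin}

\begin{proof}
We prove both theorems together. The central quantity is
\[
\Psi(\Delta):=\max\Bigl\{N(\mu):\ \mu\ge0,\ \mu(\Sb)\le1,\ \int\gap\,d\mu\le\Delta\Bigr\}.
\]

\emph{Step 1: the size of $\Psi$.}
We claim that for $K\ge1$ and $0<\Delta\le C$,
\begin{equation}\label{eq:Psi}
\Psi(K\Delta)\le CK\Psi(\Delta),\qquad c(\Delta\sqrt n)^\theta\le\Psi(\Delta)\le Cn^{\theta/2},\qquad cn\epsilon_n^2\le\Psi(\epsilon_n)\le Cn\epsilon_n^2\log n.
\end{equation}
The first claim follows by applying Lemma~\ref{lem:count}(i) to $\mu/K$. The upper bound in the second follows by applying it to $\mu/(2\sqrt n)$, which has no heavy cells. The lower bound in the second is attained by the uniform measure with mass $c\Delta$. For the third claim, let $\Sigma:=\{u\in\Sb:\gap(u)=0\}$.

If $q=1$, then $\Sigma$ is the intersection of $\Sb$ with two opposite $k$-dimensional orthants, and $\gap(u)\ge c\dist(u,\Sigma)$. Moreover, $n\epsilon_n^2=n^{(k-1)/(2k+1)}$. Lemma~\ref{lem:count}(ii) gives the upper bound. For the lower bound, place equal masses on order $r_j^{1-k}$ points of $\Sigma$ in distinct cells of generation $j$. These cells are heavy when $r_j$ is a large constant times $n^{-1/(2k+1)}$.

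If $q=2$, then $\Sigma$ consists of two points, and $\gap(u)$ is comparable to $\dist(u,\Sigma)^2$. The rate is defined so that
\[
n\epsilon_n^2=n^{\frac{d-1}{5d+7}}=\bigl(\sqrt n\,\epsilon_n^{3/4}\bigr)^\theta.
\]
The uniform probability measure on a ball in $\Sb$ of radius $R=c\sqrt{\epsilon_n}$ around a point of $\Sigma$ has $c(\sqrt nR^{3/2})^\theta$ heavy cells. This gives the lower bound. For the upper bound, fix a generation $j$ and a radius $R\ge r_j$. Consider cells within distance $2R$ of $\Sigma$ that have total mass at most $t$. Since $(d-1)(1-\theta)=3\theta/2$, the number of heavy cells among them is at most
\[
\min\bigl\{C(R/r_j)^{d-1},\ \sqrt n\,r_j^{3/2}t\bigr\}\le C\bigl(\sqrt n\,R^{3/2}t\bigr)^\theta.
\]
Let $R_0:=\max\{r_j,\sqrt{\epsilon_n}\}$. The cells within distance $R_0$ of $\Sigma$ contribute at most $C+C(\sqrt n\epsilon_n^{3/4})^\theta$. The cells at distance between $R$ and $2R$ have mass $t\le C\epsilon_n/R^2$. Summing over $R\in\{R_0,2R_0,\dots\}$ and over $C\log n$ generations completes the proof of \eqref{eq:Psi}.

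By Lemmas~\ref{lem:linrigid} and~\ref{lem:entropy} and by \eqref{eq:Psi}, the class
\[
\mathcal N_\Delta:=\bigl\{f\in\F_L(\min\{V^*+\Delta,\bar V\}):\ \|f-f^*\|\le\Delta\bigr\}
\]
is $m_\Delta$-simple with $m_\Delta:=C\Psi(\Delta)\log^2n\le n^{2/3}$. Below, we apply Lemmas~\ref{lem:upper} and~\ref{lem:lower} to $O(\log n)$ values of $\Delta$, so the total probability of failure tends to zero.

\emph{Step 2: the upper bound.}
A fit with budget $V^*$ has nonnegative gain. Let $K\in\{1,2,4,\dots\}$ be minimal with $\|\fh-f^*\|\le K\epsilon_n$. If $K>1$, then Lemma~\ref{lem:upper}(i) for $\mathcal N_{K\epsilon_n}$ and \eqref{eq:Psi} give $K^2\epsilon_n^2/4\le CK\epsilon_n^2\log^3n$. Hence $K\le C\log^3n$.

\emph{Step 3: competitors with a large gain.}
Let $\Delta_0:=\epsilon_n/\log^2n$ and $\Delta\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots\}$. By \eqref{eq:Psi},
\begin{equation}\label{eq:Psi0}
\Psi(\Delta)\ge\Psi(\Delta_0)\ge c\,n\epsilon_n^2/\log^2n=c\,n\Delta_0^2\log^2n,
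\end{equation}
which exceeds a positive power of $n$. Put $V_\Delta:=V^*+\Delta/2$ for $\Delta>\Delta_0$. Put $V_{\Delta_0}:=V^*-C\Delta_0$ with the first constant of Lemma~\ref{lem:linrigid}. We show that whenever $V_\Delta\le\bar V$,
\begin{equation}\label{eq:gainlin}
\Gamma(V_\Delta)\ge c\,\frac{\Psi(\Delta)}{n\log n}.
\end{equation}

Take a measure that attains $\Psi(\Delta)$. Move its mass from $u$ to $-u$ wherever $s\cdot u<0$, and multiply it by a small constant $c_0$. Call the result $\pi$. For each originally heavy cell $Q$, one of $\pm Q$ is heavy for $2\pi/c_0$. So $N(\pi)\ge c\Psi(\Delta)$ by Lemma~\ref{lem:count}(i).

Let $v:=\int u\,d\pi$ and $\nu:=\pi+[w-v]$, and let $\mu$ be the reflection of $\nu$ under $u\mapsto-u$. Since $\phi(t)-\phi(-t)=t$, the pair $(\nu,\mu)$ represents $w\cdot x$. For small $c_0$, we have $s\cdot(w-v)>0$, and so
\[
\cost(\mu)=\cost(\nu)=\|w\|_q+\int\gap\,d\pi+\gap(w-v).
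\]
The last term is at most $C\int\gap\,d\pi$. Indeed, for $q=1$ and small $c_0$, it equals $\sum_{i:w_i=0}|v_i|$. For $q=2$, it is at most $C|v_\perp|^2\le C\int|u_\perp|^2d\pi$, where $\perp$ denotes the component orthogonal to $w$.

For small $c_0$, the budget of the pair is therefore at most $V^*+\Delta/2$. If $\Delta=\Delta_0$, we also multiply both measures by $1-C\Delta_0$ to reach the budget $V_{\Delta_0}$. This causes an error of at most $C\Delta_0^2$. In all cases, $\mu$ has at least $c\Psi(\Delta)/\log n$ heavy cells in one generation. Lemma~\ref{lem:lower} and \eqref{eq:Psi0} give \eqref{eq:gainlin}.

\emph{Step 4: the lower bound.}
Let $\fh$ be a fit with budget $V\le\bar V$. We may assume that $\|\fh-f^*\|\le\Delta_0$. Let $\Delta$ be the smallest value from Step~3 with $V\le V^*+\Delta$. Then $\fh\in\mathcal N_\Delta$. Also $V\ge V_\Delta$, by minimality if $\Delta>\Delta_0$ and by Lemma~\ref{lem:linrigid} otherwise. So \eqref{eq:gainlin} gives $G(\fh)\ge cm_\Delta/(n\log^3n)$.

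We apply Lemma~\ref{lem:upper}(ii) with $\kappa^{1-p/2}=\log^{-4}n$. The term $C\rho$ is negligible by \eqref{eq:Psi0}. We conclude that
\[
\|\fh-f^*\|>\kappa\sqrt{m_\Delta/n}\ge c\kappa\epsilon_n.
\]

\emph{Step 5: the case $q=1$ and $k=d$.}
Take a spread measure $\nu$ on the orthant of $w$ with $\int u\,d\nu=w$, and let $\mu$ be its reflection. This pair represents $f^*$ and has budget $2^L\|w\|_1$. Proposition~\ref{prop:crit} and Lemma~\ref{lem:linrigid} give both bounds without logarithms.
\end{proof}

\section{Conclusion}\label{sec:concl}

Deep $\ell_1$-constrained ReLU networks learn an open set of small, fixed teachers at a rate close to $1/\sqrt n$ when $d$ is large, while shallow networks learn the same teachers at a rate close to $1/n$. The slow rate needs neither a growing dimension nor a complicated target. It arises when a cheapest representation of the teacher contains neurons that cancel.

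Our results concern global minimizers, bounded budgets, and networks without biases, and their constants depend on the dimension and the teacher. We do not know how likely a wide random teacher is to be slow, or what the exponents are for deep networks under weight decay. It is also open whether gradient methods find the noise-fitting minimizers in practical time.

\begin{thebibliography}{99}

\bibitem[Akiyama and Suzuki(2023)]{AS} S.~Akiyama and T.~Suzuki. Excess risk of two-layer ReLU neural networks in teacher-student settings and its superiority to kernel methods. \emph{ICLR}, 2023. arXiv:2205.14818.

\bibitem[Bach(2017)]{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem[Barron and Klusowski(2018)]{BK} A.~Barron and J.~Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

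\bibitem[Birman and Solomjak(1967)]{BS} M.~Birman and M.~Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2, 1967.

\bibitem[Chatterjee(2014)]{Cha} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.

\bibitem[Golestaneh et~al.(2025)]{GTL} P.~Golestaneh, M.~Taheri, and J.~Lederer. How many samples are needed to train a deep neural network? \emph{ICLR}, 2025. arXiv:2405.16696.

\bibitem[Golowich et~al.(2018)]{GRS} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.

\bibitem[Guntuboyina and Sen(2015)]{GS} A.~Guntuboyina and B.~Sen. Global risk bounds and adaptation in univariate convex regression. \emph{Probab. Theory Related Fields}, 163, 2015.

\bibitem[Klusowski and Barron(2017)]{KB} J.~Klusowski and A.~Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828, 2017.

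\bibitem[Kur and Rakhlin(2021)]{KR} G.~Kur and A.~Rakhlin. On the minimal error of empirical risk minimization. \emph{COLT}, 2021. arXiv:2102.12066.

\bibitem[Nakhleh and Nowak(2026)]{NN} J.~Nakhleh and R.~Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

\bibitem[Neyshabur et~al.(2015)]{NTS} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.

\bibitem[Ongie et~al.(2020)]{OWSS} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.

\bibitem[Parhi and Nowak(2023)]{PN} R.~Parhi and R.~Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem[Pisier(1981)]{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

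\bibitem[Raskutti et~al.(2011)]{RWY} G.~Raskutti, M.~Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[\v{S}id\'ak(1967)]{Sid} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.

\bibitem[Siegel and Xu(2024)]{SX} J.~Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.

\bibitem[Taheri et~al.(2021)]{TXL} M.~Taheri, F.~Xie, and J.~Lederer. Statistical guarantees for regularized neural networks. \emph{Neural Networks}, 142, 2021.

\bibitem[Wainwright(2019)]{Wai} M.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.

\bibitem[Wang et~al.(2022)]{WHCP} Y.~Wang, Y.~Hua, E.~Cand\`es, and M.~Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265, 2022.

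\bibitem[Yang and Zhou(2024)]{YZ} Y.~Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Zhang and Wang(2023)]{ZW} K.~Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? \emph{ICLR}, 2023. arXiv:2204.09664.

\end{thebibliography}

\appendix

\section{Further technical results}\label{app:tools}

A \emph{test function} is an even homogeneous function $\chi$ on $\R^d$ that is smooth away from zero. We write $\|\chi\|_H$ for the $L_2$-Sobolev norm of order $(d+2)/2$ of its restriction to the Euclidean unit sphere. We call $\chi$ an \emph{$r$-bump}, for $r\le1$, if this restriction is supported in two caps of radius $Cr$ and its derivatives of each order $\ell\ge0$ are bounded by $C_\ell r^{-\ell}$.

\begin{lemma}[Testing the neurons]\label{lem:cosine}
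For every test function $\chi$ and every finite signed measure $\nu$ on $\Sb$,
\[
\Bigl|\int\chi\,d\nu\Bigr|\le C\|\chi\|_H\|f_\nu\|.
\]
If $\chi_1,\dots,\chi_m$ are $r$-bumps with disjoint supports on the sphere, then $\|\sum_it_i\chi_i\|_H\le Cr^{-3/2}|t|$ for all $t\in\R^m$.
\end{lemma}

\begin{proof}
By homogeneity, we may move $\nu$ to the unit sphere and measure $f_\nu$ in $L_2$ of the sphere. The even part of $f_\nu$ is $\frac12\int|u\cdot x|\,d\nu(u)$. This transform multiplies spherical harmonics of even degree $\ell$ by a nonzero number whose absolute value is comparable to $(1+\ell)^{-(d+2)/2}$ \citep[Appendix~D]{Bach}. Expanding $\chi$ in harmonics and applying the Cauchy--Schwarz inequality proves the first claim.

For the second claim, the Sobolev norm of integer order $\ell$ is at most $C_\ell r^{(d-1)/2-\ell}|t|$. Interpolate to the order $(d+2)/2$.
\end{proof}

\begin{lemma}[Comparing norms]\label{lem:norms}
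Let $g$ be nonrandom and homogeneous.
\begin{enumerate}
\item[(i)] If $|g(x)|\le B|x|$, then $\bigl|\|g\|_n-\|g\|\bigr|\le CB\sqrt{z/n}$ with probability at least $1-2e^{-z}$.
\item[(ii)] If $g$ has a Lipschitz constant of at most $C$, then $|g(x)|\le C\|g\|^{2/(d+1)}|x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The length and the direction of a Gaussian vector are independent, so $\E g^{2\ell}\le\ell!\,(CB^2)^{\ell-1}\|g\|^2$ for $\ell\ge2$. Bernstein's inequality gives $|\|g\|_n^2-\|g\|^2|\le CB\|g\|\sqrt{z/n}+CB^2z/n$, which implies (i). If $|g|$ has the maximum $B$ on the unit sphere, it is at least $B/2$ on a cap of radius $cB$. Hence $\|g\|^2\ge cB^{d+1}$, which is (ii).
\end{proof}

We also use the following standard facts. See \citet[Chapters~2 and~5]{Wai} for the first three and \citet{Sid} for the last.

\begin{lemma}[Gaussian inequalities]\label{lem:gauss}
Fix the inputs. Let $\mathcal G$ be a class with $\|g\|_n\le R$ for all $g\in\mathcal G$ and with covering numbers $\mathcal C(\eta)$ in $\|\cdot\|_n$. Put $Z:=\sup_{g\in\mathcal G}\langle\xi,g\rangle_n$.
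\begin{enumerate}
\item[(i)] (Dudley) $\E Z\le C\eta_0+Cn^{-1/2}\int_{\eta_0}^R\sqrt{\log\mathcal C(\eta)}\,d\eta$ for $0<\eta_0\le R$.
\item[(ii)] (Sudakov) $\E Z\ge c\eta\sqrt{\log(M)/n}$ if $\mathcal G$ has $M$ elements that are $\eta$-separated in $\|\cdot\|_n$.
\item[(iii)] (Concentration) $|Z-\E Z|\le\sigma R\sqrt{2z/n}$ with probability at least $1-2e^{-z}$.
\item[(iv)] (\v{S}id\'ak) Every centered Gaussian vector $Y$ satisfies $\mathbb P(\|Y\|_\infty\le1)\ge\prod_i\mathbb P(|Y_i|\le1)$.
\end{enumerate}
\end{lemma}

\section{Proofs}\label{app:proofs}

For a network in normal form, $z^l_j(x)\ge0$ denotes the output of unit $j$ in hidden layer $l$. Note that $z^1_j(x)\le|x|$ and $z^{l+1}_i(x)\le\alpha^l_i|x|$. Each layer above the first is nonexpansive in the maximum norm over units.

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
(i) The parent of a heavy cell is heavy. Hence there are at most $CN(\mu)$ maximal cells that are not heavy, and every cell that is not heavy lies in one of them. Consider the descendants of such a maximal cell $i$ generations later. There are at most $2^{i(d-1)}$ of them, and their values $\omega$ sum to at most $2^{-3i/2}$. The maximal cell and its descendants thus contribute at most
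\[
\sum_{i\ge0}\min\{2^{i(d-1)},K2^{-3i/2}\}\le CK^\theta.
\]
The heavy cells contribute less than $N(\mu)$.

(ii) In generation $j$, the number of heavy cells within distance $r_j$ of $\Sigma$ is at most
\[
\min\{Cr_j^{1-k},\sqrt n\,r_j^{3/2}\}\le Cn^{\frac{k-1}{2k+1}}.
\]
Only $C\log n$ generations contribute. The number of all other heavy cells is at most the sum of their values $\omega$. This sum is at most
\[
\sqrt n\int\sum_{j:\,r_j\le\dist(u,\Sigma)}r_j^{3/2}\,d\mu(u)\le C\sqrt n\int\dist(u,\Sigma)^{3/2}\,d\mu(u).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

\begin{proof}
\emph{Step 1: a multiscale expansion.}
We treat the facets of $\Sb$ separately. On each facet, let $I_j$ be piecewise multilinear interpolation in $u$ at the vertices $v$ of the cells of generation $j$. Let $\lambda_{j,v}$ be the corresponding hat functions, and set $I_{-1}=0$. With $\phi_u(x):=\phi(u\cdot x)$ and $\psi_{j,v}:=\phi_v-(I_{j-1}\phi)_v$, we have
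\[
(I_j\phi)_u-(I_{j-1}\phi)_u=\sum_v\lambda_{j,v}(u)\psi_{j,v}.
\]
Interpolation reproduces affine functions of $u$. For a suitable constant $C_1$, it follows that
\[
|\psi_{j,v}(x)|\le Cr_j|x|\,\one\{|v\cdot x|\le C_1r_j|x|\}.
\]

Let $J:=\lfloor\log_2(n/\log n)\rfloor$. Let $\mathcal D$ be the event that $\frac1n\sum_i|x_i|^2\le2d$ and
\[
\frac1n\sum_i|x_i|^2\,\one\{|v\cdot x_i|\le C_1r_j|x_i|\}\le C_2r_j
\]
for all $j\le J$ and all vertices $v$ of generation $j$. By independence of length and direction, each summand $Y$ has $\E e^{Y/4}\le e^{Cr_j}$. Since $nr_j\ge\log n$, Chernoff's bound and a union bound give $\mathbb P(\mathcal D)\ge1-C/n$ for large $C_2$.

Fix inputs in $\mathcal D$, and consider the Hilbert seminorm $\|g\|_*^2:=\|g\|^2+\|g\|_n^2$. Then $\|\psi_{j,v}\|_*\le Cr_j^{3/2}$. For $|\nu|(\Sb)\le1$, put $c_{j,v}:=r_j^{3/2}\int\lambda_{j,v}\,d\nu$. Then
\[
\Bigl\|f_\nu-\sum_{j\le J}\sum_vc_{j,v}\,r_j^{-3/2}\psi_{j,v}\Bigr\|_*\le Cr_J=o(\rho),\qquad \sum_v|c_{j,v}|\le r_j^{3/2}.
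\]

\emph{Step 2: nets for one hidden layer.}
Let $c\rho\le\eta\le1$ and $\tau\le1$. Round each $c_{j,v}$ independently and without bias to an adjacent multiple $\tau k_{j,v}$ of $\tau$. Put $T:=\sum_{j,v}\min\{1,|c_{j,v}|/\tau\}$. The expected squared rounding error in $\|\cdot\|_*$ is at most $C\tau^2T$. The expected number of nonzero $k_{j,v}$ is $T$, and $\E\sum_v|k_{j,v}|\le M_j:=r_j^{3/2}/\tau$.

Generation $j$ has $n_j\asymp2^{j(d-1)}$ vertices. Choose $j_0$ with $n_{j_0}\asymp M_{j_0}\asymp\tau^{-\theta}$. Then $T\le\sum_j\min\{n_j,M_j\}\le C\tau^{-\theta}$. By Markov's inequality, some outcome has a rounding error of at most $C\tau^{1-\theta/2}$ and satisfies
\[
\sum_v|k_{j,v}|\le M_j':=16(1+|j-j_0|)^2M_j\qquad\text{for all }j.
\]
The logarithm of the number of such integer arrays is at most
\[
C\sum_j\min\{n_j,M_j'\}\bigl(1+|\log(n_j/M_j')|\bigr)\le C\tau^{-\theta}\sum_j(1+|j-j_0|)^32^{-|j-j_0|}\le C\tau^{-\theta}.
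\]
This set of arrays does not depend on the inputs. Choosing $\tau$ suitably and rescaling, we obtain for $\alpha\le1$
\begin{equation}\label{eq:net1}
H\bigl(\{f_\nu:|\nu|(\Sb)\le\alpha\},\eta\bigr)\le C(\alpha/\eta)^p.
\end{equation}

Suppose next that also $N(|\nu|)\le M$, and take $\tau=1/(K\sqrt n)$ with $1\le K\le n^C$. Each hat function meets a bounded number of cells of its generation, so Lemma~\ref{lem:count}(i) gives $T\le CK^\theta M$. Some outcome therefore has a rounding error of at most $CK^{\theta/2-1}\sqrt{M/n}$ and at most $CK^\theta M$ nonzero entries. Each entry has at most $n^C$ possible positions and values. Hence
\begin{equation}\label{eq:net2}
H\bigl(\{f_\nu:|\nu|(\Sb)\le1,\ N(|\nu|)\le M\},\eta\bigr)\le CM\log n\,\Bigl(1+\bigl(\sqrt{M/n}\,/\eta\bigr)^p\Bigr).
\end{equation}
Rounding the factor $V$ adds $C\log(2/\eta)$ to the entropy. This proves the lemma for $L=1$.

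\emph{Step 3: nets for deep networks.}
Let $L\ge2$. Then $d\ge5$, and so $p>1$. Take a normal form that satisfies the first condition in \eqref{eq:HDM}.

In $W^1,\dots,W^{L-1}$, delete each row $i\ge3$ with $\alpha^l_i\le\eta$, together with its unit. At most $2+\Delta/\eta$ rows remain in each matrix. In $W^2,\dots,W^L$, round the entries toward zero. Use multiples of $\eta$ in the first two columns and multiples of $\eta/\Delta$ in the others. Since $\sum_{j\ge3}z^l_j(x)\le\Delta|x|$ for $l\ge2$, these operations change the output by at most $C\eta|x|$.

The rounded matrices have at most $C(1+\Delta/\eta)$ nonzero entries. Together with $V$, they contribute at most $C(1+\Delta/\eta)\log(2/\eta)$ to the entropy.

Finally, replace each remaining $f_{\nu_i}$ by an element of an $\eta$-net. This changes the output by at most $C\eta$ in $\|\cdot\|_*$. For $i\ge3$, we have $\alpha^1_i\le\Delta/(i-2)$. By \eqref{eq:net1} and $p>1$, these rows contribute at most $C(\Delta/\eta)^p$ in total.

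For $\F_L(\bar V)$, take $\Delta=1$ and use \eqref{eq:net1} for the first two rows. The entropy is at most $C\eta^{-p}$. For $\Hc(\Delta,M)$, use \eqref{eq:net2} for the first two rows. Since $\theta(1+p/2)=p$, the assumption on $M$ gives $(\Delta/\eta)^p\le M(\sqrt{M/n}/\eta)^p$. The entropy is then bounded as in \eqref{eq:net2}. Both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
Write $\epsilon:=\sqrt{m/n}$ and $e:=f-f^*$. We work on $\mathcal D$.

Consider a subclass of $\Hc$ on which $|e(x)|\le B|x|$. Take a $\kappa\epsilon$-net of $\Hc$, subtract $f^*$, and clip its elements to $[-B|x|,B|x|]$. The result is a $\kappa\epsilon$-net for the functions $e$, with at most $\exp(m\kappa^{-p})$ elements. Lemma~\ref{lem:norms}(i) with $z=2m\kappa^{-p}$ and a union bound give, uniformly on the subclass,
\begin{equation}\label{eq:compare}
\bigl|\|e\|_n-\|e\|\bigr|\le2\kappa\epsilon+CB\kappa^{-p/2}\epsilon.
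\end{equation}
For each fixed $R\ge\rho$, Lemma~\ref{lem:gauss}(i) and (iii) give, with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:dudley}
\sup_{f\in\Hc,\ \|e\|_n\le R}\langle\xi,e\rangle_n\le C\bigl(\rho+R^{1-p/2}\epsilon^{1+p/2}+R\epsilon\bigr).
\end{equation}

(i) Apply \eqref{eq:dudley} to the $O(\log n)$ relevant radii $R\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$, and note that $\rho\le\epsilon^2$. If $G(f)\ge0$ and $\|e\|_n\ge\epsilon$, then $\|e\|_n^2\le2\langle\xi,e\rangle_n\le C\epsilon\|e\|_n$. Hence $G(f)\ge0$ implies $\|e\|_n\le C\epsilon$. Now use \eqref{eq:compare} with $\kappa=1$ and $B=2\bar V$.

(ii) If $\|e\|\le\kappa\epsilon\le n^{-1/6}$, then Lemma~\ref{lem:norms}(ii) allows us to take $B\le Cn^{-1/(3d+3)}$. Since $1/\kappa$ is at most a power of $\log n$, \eqref{eq:compare} gives $\|e\|_n\le4\kappa\epsilon$. Now use \eqref{eq:dudley} with $R=4\kappa\epsilon$.
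\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
\emph{Step 1: realizing a pair.}
By Carath\'eodory's theorem, $f_\nu$ agrees on the sample with a combination of at most $n+1$ neurons of cost at most $\cost(\nu)$. Its values there are nonnegative, so a chain of single units passes them on without truncation. We give each of the $L$ layers of this chain the norm $\cost(\nu)^{1/L}$. We do the same for $\mu$ and subtract the two chains at the output. By Assumption~\ref{ass:wide}, this gives an element of $\F_L(V)$ that agrees with $f_0$ on the sample. Hence $\Gamma(V)\ge G(f_0)$. This argument is deterministic and applies to every two-channel pair with budget at most $V$.

\emph{Step 2: free perturbations.}
Let $r=r_j$ belong to the generation in question. Select heavy cells $Q_0,\dots,Q_k$ with $k\ge cm$ such that the sets $Q_i\cup-Q_i$ have mutual distance at least $r$. Let $\mu_i$ be the restriction of $\mu$ to $Q_i$, scaled down to the mass $n^{-1/2}r^{-3/2}$. Define the linear map $At:=\sum_it_if_{\mu_i}$.

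Take $r$-bumps $\chi_i$ with disjoint supports and $\chi_i(u)=|u|$ on $\pm Q_i$. Lemma~\ref{lem:cosine} gives
\[
n^{-1/2}r^{-3/2}|t|^2\le\int\Bigl(\sum_it_i\chi_i\Bigr)\,d\Bigl(\sum_it_i\mu_i\Bigr)\le Cr^{-3/2}|t|\,\|At\|.
\]
Thus $\|At\|\ge c|t|/\sqrt n$. Let
\[
T:=\Bigl\{t:\sum_it_i\cost(\mu_i)=0\Bigr\},\qquad \mathcal K:=\{At:\ t\in T,\ \|t\|_\infty\le1\}.
\]
For $t\in T$ with $\|t\|_\infty\le1$, the measure $\mu-\sum_it_i\mu_i$ is positive and has the same cost as $\mu$. By Step~1, $\Gamma(V)\ge G(f_0+g)$ for all $g$ in the symmetric convex set $\mathcal K$.

\emph{Step 3: a packing.}
Let $Z$ be a standard Gaussian vector in the $k$-dimensional Euclidean space $(AT,\|\cdot\|)$. The coordinates of $A^{-1}Z/\sqrt n$ have bounded variances. Lemma~\ref{lem:gauss}(iv) gives $\mathbb P(Z/\sqrt n\in\mathcal K)\ge e^{-Ck}$. For large $C_1$, at least half of this probability comes from $\{\|Z\|\le C_1\sqrt k\}$.

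Every ball of radius $c_1\sqrt k$ has Gaussian measure at most $(c_1\sqrt e)^k$. For small $c_1$, the set $\mathcal K$ therefore contains at least $e^k$ functions that have norm at most $C_1\sqrt{k/n}$ and are $c_1\sqrt{k/n}$-separated.

Keep $\lceil e^{c_2k}\rceil$ of them, where $c_2$ is small. All of them are bounded by $C|x|$. Apply Lemma~\ref{lem:norms}(i) with $z=4c_2k$ to these functions and their differences. With probability at least $1-Ce^{-ck}$, the norm bound and the separation also hold in $\|\cdot\|_n$, up to a factor of two. By Lemma~\ref{lem:gauss}(ii) and (iii), again with probability at least $1-Ce^{-ck}$, one of these functions $g$ satisfies
\[
\langle\xi,g\rangle_n\ge ck/n,\qquad \|g\|_n^2\le Ck/n.
\]

\emph{Step 4: the gain.}
Let $e_0:=f_0-f^*$. With probability at least $1-C/n$, we have $\|e_0\|_n^2\le2\|e_0\|^2+C\log(n)/n$ and $2\langle\xi,e_0\rangle_n\ge-\|e_0\|_n^2-C\log(n)/n$. For $\lambda\in[0,1]$, it follows that
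\[
G(f_0+\lambda g)\ge(c\lambda-C\lambda^2)\frac kn-C\|e_0\|^2-C\frac{\log n}{n}.
\]
Take $\lambda$ to be a small constant, and use $k\ge cm\ge c\log^2n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

\begin{proof}
In this proof, $c$ and $C$ do not depend on $\beta$. They are uniform over a small neighborhood of the admissible tuple, because the cube, the cone, and the cutoffs used below can be kept fixed there. Put
\[
\zeta:=\beta^{1/L},\qquad \delta:=\|f-f^*\|,\qquad A_0:=\sum_j\|u_j\|_1.
\]
We take $\beta$ small. We may assume that $V\le V^*\le A_0+C\zeta$ and $\delta\le\beta^2$, since otherwise the claim is trivial. Write $f=Vf_\Theta$ in normal form.

Let $X$ be uniform on a small cube centered at $\one$ on which all coordinates and $a\cdot x$ are positive. For every function $g$ and vector $u$,
\begin{equation}\label{eq:X}
\E|g(\pm X)|\le C\|g\|,\qquad \E\phi(\pm u\cdot X)\le\|u_\pm\|_1,\qquad \E f^*(X)=A_0,\qquad \E f^*(-X)=-A_-.
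\end{equation}

\emph{Step 1: one chain carries almost the whole budget.}
Regard the output as the only unit of layer $L+1$. By \eqref{eq:X}, we have $\E f_\Theta(X)\ge(A_0-C\delta)/V\ge1-C\zeta$. On the other hand, $\E z^1_j(X)\le1$, and
\[
\E z^{l+1}_i(X)\le\sum_j(W^l_{ij})_+\,\E z^l_j(X)\le\alpha^l_i\max_j\E z^l_j(X).
\]
It follows that $V\ge c$ and that $\alpha^l_1\ge1-C\zeta$ for all $l\ge1$. In each layer $l\ge2$, the first unit has $\E z^l_1(X)\ge1-C\zeta$, and the other units are bounded by $C\zeta|x|$. The first inequality in the display then gives $W^l_{11}\ge1-C\zeta$ for $2\le l\le L$.

In the hidden layers $l\ge2$, call the first unit \emph{main} and the others \emph{side} units. We split the weights accordingly:
\begin{itemize}
\item For $l=1$, let $p_1$ be the norm of the first row of $W^1$ and $s_1$ the norm of the other rows.
\item For $2\le l\le L-1$, let $p_l:=W^l_{11}$, and let $s_l$ be the norm of the block $(W^l_{ij})_{i,j\ge2}$. Let $\gamma_l$ be the norm of the remaining \emph{cross entries}.
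\item For $l=L$, let $p_L:=W^L_{11}$, and let $s_L$ be the norm of the other entries.
\end{itemize}
Set $\gamma_1=\gamma_L=0$ and $\gamma:=\max_l\gamma_l$. Then $s_l\le C\zeta$ and $\gamma\le C\zeta$.

Deleting the cross entries turns $f$ into $\phi(f_\nu)+f_{\rm s}$, where
\[
\cost(\nu)\le P:=V\prod_lp_l,\qquad f_{\rm s}\in\F_L(S),\qquad S:=V\prod_ls_l\le C\beta.
\]
Since $p_l+s_l\le1-\gamma_l$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
P^{1/L}+S^{1/L}\le V^{1/L}\prod_l(p_l+s_l)^{1/L}\le V^{1/L}-c\gamma.
\end{equation}

\emph{Step 2: the cross entries have little effect.}
We claim that
\begin{equation}\label{eq:cross}
|f-\phi(f_\nu)-f_{\rm s}|\le C\gamma\zeta|x|,\qquad f\ge f_{\rm s}-C\gamma^2\zeta^{L-1}|x|.
\end{equation}
A cross entry either starts at a side unit, whose value is at most $C\zeta|x|$, or it ends at a side unit, whose outgoing weights have norm at most $C\zeta$. Deleting the cross entries one at a time proves the first claim.

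For the second claim, fix $x$ with $|x|=1$. Let $m_l:=z^l_1(x)$, and let $t_l$ be the largest change of a side unit in layer $l$ that the deletion causes. After the deletion, the side units in layer $l$ are at most $C\zeta^{l-1}$. Thus $t_2=0$, and for $2\le l\le L-1$,
\[
t_{l+1}\le\gamma m_l+C\zeta t_l,\qquad m_{l+1}\ge p_lm_l-\gamma\bigl(t_l+C\zeta^{l-1}\bigr).
\]
We show by induction that $t_l\le C(\gamma m_l+\gamma^2\zeta^{l-2})$. Given this bound for $l$, the second inequality yields $m_l\le2m_{l+1}+C\gamma\zeta^{l-1}$ for small $\zeta$. The first inequality then yields the bound for $l+1$. At the output, we obtain
\[
\frac{f(x)-f_{\rm s}(x)}{V}\ge p_Lm_L-s_Lt_L\ge-C\gamma^2\zeta^{L-1}.
\]

\emph{Step 3: the side network produces the negative values.}
Define $\Delta:=S+\E f_{\rm s}(-X)$, and note that $\Delta\le C\beta$. By \eqref{eq:X} and \eqref{eq:cross},
\begin{equation}\label{eq:S}
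S\ge A_-+\Delta-C\delta-C\gamma^2\zeta^{L-1}.
\end{equation}

Consider the network $-f_{\rm s}$. Replacing its weights above the input layer by their positive parts gives a function $f_\mu$. Replacing them by their absolute values gives $f_\mu+f_{\mu'}$. Here $\mu$ and $\mu'$ are positive measures with $\cost(\mu)+\cost(\mu')\le S$. Moreover,
\[
f_\mu-f_{\mu'}\le-f_{\rm s}\le f_\mu.
\]
To see this, let $z$, $z^+$, and $\bar z$ be the activations of the three networks in one layer. The bounds $2z^+-\bar z\le z\le z^+\le\bar z$ hold in the first hidden layer. They pass to the next layer and to the output, because
\[
2W_+z^+-(W_++W_-)\bar z\le Wz\le\phi(Wz)\le W_+z^+.
\]
By \eqref{eq:X}, we conclude that $S-\Delta\le\E f_\mu(-X)\le\int\|u_-\|_1\,d\mu$. Subtracting this from $\cost(\mu)+\cost(\mu')\le S$ gives
\begin{equation}\label{eq:mu}
0\le\cost(\mu')+\int\|u_+\|_1\,d\mu\le\Delta,\qquad\text{and hence}\qquad |f_{\rm s}+f_\mu|\le\Delta|x|.
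\end{equation}

\emph{Step 4: the main chain must cancel the side network.}
Let $U:=\{x:\sum_j\phi(u_j\cdot x)\ge c_1|x|\}$. Since the $u_j$ are linearly independent, we can choose $c_1>0$ such that $U\cup-U=\R^d$ and $U\cap-U$ has nonempty interior.

Every function $g=f_{\nu'}$ satisfies $\|g\|\le C\|g\one_U\|$. Indeed, its odd part is linear and is therefore controlled by the values on $U\cap-U$. Its even part is then controlled on $U$, and by symmetry everywhere.

By Lemma~\ref{lem:norms}(ii) and \eqref{eq:cross}, we have $\phi(f_\nu)>0$ on $U\setminus\{0\}$ for small $\beta$. So $\phi(f_\nu)=f_\nu$ on $U$. Together with \eqref{eq:cross} and \eqref{eq:mu}, this gives
\begin{equation}\label{eq:shallowclose}
\|f_\nu-f_\mu-f^*\|\le C\|(f_\nu-f_\mu-f^*)\one_U\|\le C(\delta+\Delta+\gamma\zeta).
\end{equation}

There is a test function $\chi$ with $\|\chi\|_H\le C$ such that
\[
|\chi(u)|\le\|u\|_1\ \text{ for all }u,\qquad \chi(u)=\|u\|_1\ \text{ on }\pm[0,\infty)^d,\qquad \chi(a)=\|a\|_1,\qquad \chi(b)=-\|b\|_1.
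\]
To construct it, multiply $|\one\cdot u|$, $|\sign(a)\cdot u|$, and $-|\sign(b)\cdot u|$ by even cutoffs around the two orthants, around $\pm a$, and around $\pm b$, and add the results. By admissibility, the three cutoffs can have disjoint supports on the sphere.

We have $\int\chi\,d\nu^*=V^\circ$. Since $\chi$ is Lipschitz, $\chi(u)\ge\|u_-\|_1-C\|u_+\|_1$. Step~3 thus gives $\int\chi\,d\mu\ge S-C\Delta$. Lemma~\ref{lem:cosine}, \eqref{eq:shallowclose}, and \eqref{eq:S} now yield
\begin{equation}\label{eq:P}
P\ge\int\chi\,d\nu\ge V^\circ+S-C(\delta+\Delta+\gamma\zeta)\ge A_+-C(\delta+\Delta+\gamma\zeta).
\end{equation}

\emph{Step 5: adding the two costs.}
The negative terms in \eqref{eq:S} have a total size of at most $C\beta\zeta\le A_-/2$. On the interval $[A_-/2,C\beta]$, the derivative of $t\mapsto t^{1/L}$ is comparable to $\zeta^{1-L}$. So \eqref{eq:S} and \eqref{eq:P} imply
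\[
S^{1/L}\ge A_-^{1/L}+c\zeta^{1-L}\Delta-C\gamma^2-C\zeta^{1-L}\delta,\qquad P^{1/L}\ge A_+^{1/L}-C(\delta+\Delta+\gamma\zeta).
\]
Inserting these bounds into \eqref{eq:holder} and using $\gamma\le C\zeta$, we get
\[
V^{1/L}\ge(V^*)^{1/L}+(c-C\zeta)\gamma+\bigl(c\zeta^{1-L}-C\bigr)\Delta-C\zeta^{1-L}\delta.
\]
Since $L\ge2$, the coefficients of $\gamma$ and $\Delta$ are positive for small $\beta$. The lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linrigid}}

\begin{proof}
Write $\delta:=\|f-f^*\|$ and $f=Vf_\Theta$ in normal form. We may assume that $\delta$ and $\Delta$ are smaller than a constant of our choice, since otherwise the corresponding claims are trivial. In particular, $V\ge c$.

\emph{Step 1: one hidden layer.}
For $x\sim\mathcal N(0,I_d)$, we have $2\E[(s\cdot x)\phi(u\cdot x)]=s\cdot u$. Hence
\[
V^*-C\delta\le2\E[(s\cdot x)f(x)]=V\int s\cdot u\,d\nu_1\le V-V\int\gap\,d|\nu_1|.
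\]
This proves both claims for $L=1$.

\emph{Step 2: ReLU units on two inputs.}
Let $L\ge2$. Fix two inputs, and regard the units of one layer as vectors $z_j\in[0,\infty)^2$. We claim that for any weights $W_j$, there are weights $\widetilde W_j$ with
\begin{equation}\label{eq:twopoint}
\phi\Bigl(\sum_jW_jz_j\Bigr)=\sum_j\widetilde W_jz_j,\qquad |\widetilde W_j|\le|W_j|.
\end{equation}
Write $P:=\sum_j(W_j)_+z_j$ and $Q:=\sum_j(W_j)_-z_j$. If $P-Q\ge0$ or $P-Q\le0$, the claim is clear. Otherwise, we may assume that $P_1>Q_1$ and $P_2<Q_2$. Then $P-(P_2/Q_2)Q$ has second coordinate zero and first coordinate at least $P_1-Q_1$. Scaling this vector down gives \eqref{eq:twopoint}. In this last case, we also have
\begin{equation}\label{eq:det}
\det(P,Q)=P_1Q_2-P_2Q_1\ge(P_1-Q_1)(Q_2-P_2).
\end{equation}

\emph{Step 3: determinants through the layers.}
After changing signs of coordinates, we may assume that $w\ge0$. Let $\bar x_i:=1$ if $w_i>0$ and $\bar x_i:=1/2$ otherwise. Let $X$ and $X'$ be independent and uniform on $\bar x+[-\frac14,\frac14]^d$. Define
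\[
D^l_{jk}:=\E\bigl|z^l_j(X)z^l_k(-X')-z^l_k(X)z^l_j(-X')\bigr|,\qquad D^l:=\max_{j,k}D^l_{jk}.
\]
We have $D^l_{jj}=0$. Applying \eqref{eq:twopoint} to the inputs $X$ and $-X'$ and using the bilinearity of the determinant gives
\begin{equation}\label{eq:detrec}
D^{l+1}_{ii'}\le\sum_{j,k}|W^l_{ij}|\,|W^l_{i'k}|\,D^l_{jk},\qquad\text{and so}\qquad D^{l+1}\le\alpha^l_1\alpha^l_2D^l.
\end{equation}

For the first layer, note that $\E\phi(\pm u\cdot X)\le u_\pm\cdot\bar x$. These two bounds sum to at most $\|u\|_1$, and each is at most $\|u\|_1-\gap(u)/2$. By the independence of $X$ and $X'$, it follows that $D^1_{jk}\le1-\gap(W^0_j)/2$, and likewise with $k$ in place of $j$. Averaging these two bounds and using \eqref{eq:detrec}, we obtain for $i\ne i'$
\begin{equation}\label{eq:D2}
4D^2_{ii'}\le4\alpha^1_i\alpha^1_{i'}-\alpha^1_{i'}\int\gap\,d|\nu_i|-\alpha^1_i\int\gap\,d|\nu_{i'}|\le1.
\end{equation}

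At the output, \eqref{eq:det} gives
\[
\E[f_\Theta(X)_+]\,\E[f_\Theta(-X')_-]\le\|W^L_+\|_1\|W^L_-\|_1D^L\le D^L/4.
\]
Both expectations on the left are at least $(\|w\|_1-C\delta)/V$. With \eqref{eq:detrec} and $V^*=2^L\|w\|_1$, we conclude that
\[
\Bigl(\frac{V^*-C\delta}{V}\Bigr)^2\le\bigl(4D^2\bigr)\prod_{l=2}^{L-1}\bigl(4\alpha^l_1\alpha^l_2\bigr),
\]
where the superscript in $D^2$ is the layer index.

\emph{Step 4: conclusion.}
Each factor on the right is at most one, so $V\ge V^*-C\delta$. If $V\le V^*+\Delta$ and $\delta\le\Delta$, each factor is also at least $1-C\Delta$. For $2\le l\le L-1$, this gives $(\alpha^l_1+\alpha^l_2)^2\ge1-C\Delta$, and hence $\sum_{i\ge3}\alpha^l_i\le C\Delta$.

For $l=1$, let $i\neq i'$ attain $D^2$. By \eqref{eq:D2}, we have $4\alpha^1_i\alpha^1_{i'}\ge1-C\Delta$. For small $\Delta$, both rows have norm greater than $1/3$, so they are the first two rows. The other rows have total norm at most $C\Delta$, and \eqref{eq:D2} bounds both gap integrals by $C\Delta$.
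\end{proof}

\end{document}
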